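# The Storage Required by Nearly Optimal Stationary Iterative Methods for Connected Spectral Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** Let the eigenvalues of $T$ lie in a compact set $U$, with more than one point, whose complement is simply connected and contains $1$. The optimal Euler method for $x=Tx+g$ needs, asymptotically, a certain number $N=N(U)$ of steps to reduce the error by the factor $e$, but in general it stores all its iterates. We consider linear stationary methods which store $k$ vectors and use one product with $T$ per step. For every such $U$ with $N\ge2$ and every $k\ge C\log N$, we construct a method which needs at most $N\exp(C\log^2N/k)$ steps, where $C$ is an absolute constant. Up to the constant, this bound is attained whenever $U$ is a von Koch snowflake. Thus, for large $N$, order $\log^2N$ vectors are sufficient, and in the worst case necessary, for half the optimal rate. The classical $k$-step methods can require order $N$ vectors to converge at all.

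*Subject Classifications:* AMS(MOS): 65F10, 30E10, 30C80, 40G05.

**Contents**

1. Introduction
2. Background Material from Geometric Function Theory
3. Stationary Methods and Rational Functions
4. Nearly Optimal Methods for a Given Set
5. Lower Bounds for Sets with Rough Boundary
6. Examples

## §1. Introduction

A splitting of a nonsingular linear system $Ax=b$ leads to an equivalent system

$$x=Tx+g,\qquad 1\notin\sigma(T),\tag{1.1}$$

where $\sigma(T)$ is the spectrum of $T$. Niethammer and Varga [13] analyzed the stationary $k$-step methods

$$x_m=\mu_0(Tx_{m-1}+g)+\mu_1x_{m-1}+\dots+\mu_kx_{m-k},\qquad \mu_0+\dots+\mu_k=1,\tag{1.2}$$

as special Euler methods of summability theory. As in [13], we assume that $\sigma(T)\subset U$ for some $U\in\mathfrak M$. Here $\mathfrak M$ is the class of compact sets in $\mathbb C$, with more than one point, whose complement in the extended plane is simply connected and contains $1$.

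For each $U\in\mathfrak M$ there is an optimal Euler method [13, Theorem 8]. Its convergence factor $\kappa(U)$ cannot be improved by any semiiterative method (cf. [6]). We measure its cost by

$$N=N(U):=1/\log(1/\kappa(U)),\tag{1.3}$$

the asymptotic number of steps which reduce the error by the factor $e$. Difficult problems are those with large $N$.

The optimal method is stationary, but each of its steps involves in general all earlier ones [13, Lemma 4]. The methods (1.2) store only $k$ vectors, but they are optimal only for special sets. The problem of finding recurrences of low order, raised in [13, §2], therefore leads to the following

**Question.** *How many vectors must a stationary method store in order to come within a given factor of the optimal rate, when the shape of $U$ is arbitrary?*

We admit all linear stationary methods with scalar coefficients which store $k$ vectors and use one product with $T$ per step (cf. §3). Among them are the recurrences

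$$x_m=\sum_{j=1}^k\big[\mu_jx_{m-j}+\nu_j(Tx_{m-j}+g)\big],\qquad\sum_{j=1}^k(\mu_j+\nu_j)=1,\tag{1.4}$$

of the kind studied by Gutknecht [9]. Let $N_k(U)$ be formed as in (1.3) from the best convergence factor of these methods on $U$. Our main result (Theorem 4) is that, with an absolute constant $C$,

$$N_k(U)\le N\exp\Big(C\,\frac{\log^2N}{k}\Big)\qquad\text{for all }U\in\mathfrak M\text{ with }N\ge2,\text{ and all }k\ge C\log N.\tag{1.5}$$

The coefficients are given by explicit integrals of the conformal map onto the complement of $U$.

If $U$ is bounded by a quasicircle which is indented at every place and scale, for example a von Koch snowflake, then in the same range (Theorem 6)

$$N_k(U)\ge N\exp\Big(c\,\frac{\log^2N}{k}\Big),\tag{1.6}$$

where $c>0$ depends only on the shape of $U$. Together with Theorem 8, this answers the Question for large $N$, up to constant factors:

| Requirement | Number of vectors, for the worst $U\in\mathfrak M$ with $N(U)=N$ |
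|---|---|
| convergence | of order $\log N$ |
| $N_k\le 2N$ | of order $\log^2N$ |
| $N_k\le(1+\theta)N$, $0<\theta\le1$ | of order $\theta^{-1}\log^2N$ |
| convergence of a method (1.2) | at least $cN$ |

The passage from (1.2) to (1.4) costs no additional products, and it can reduce the storage exponentially.

The best earlier bound known to us for all of $\mathfrak M$ follows from a theorem of Andrievskii and Ruscheweyh [1] on polynomials subordinate to a univalent function. It gives $N_k\le N(1+CN/k)$ for $k\ge CN$, so that (1.5) replaces $N$ by $\log^2N$. The numerical choice of the parameters in (1.2) is treated by Manteuffel, Starke and Varga [11]. It is known from Newman [12] and Gopal and Trefethen [8] that rational functions resolve isolated corners very efficiently, and Yarotsky [16] has used this for gradient methods with memory. In (1.5), no regularity of the boundary is assumed.

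Our lower bounds concern stationary methods only. With parameters that change from step to step, Richardson's method attains $\kappa(U)$ with bounded storage (cf. [6, 7]). We work in exact arithmetic, and we do not try to make the constants small.

The paper is arranged as follows. In §2 we collect the facts needed from function theory. In §3 the Question is translated into an extremal problem for rational functions, and an error bound for each finite number of steps is derived. The methods of (1.5) are constructed in §4, and (1.6) is proved in §5. In §6 we treat the snowflake and a spiral, the latter giving the first and last rows of the table.

## §2. Background Material from Geometric Function Theory

We write $D(z,r)$ for the open disk with center $z$ and radius $r$, and $D:=D(0,1)$. The letters $C,c$ denote positive constants, which are absolute unless otherwise stated and may change from line to line.

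Let $\varrho_G$ be the hyperbolic distance in a simply connected domain $G$, the line element in $D$ being $2|d\zeta|/(1-|\zeta|^2)$. By the Schwarz–Pick Lemma, holomorphic maps do not increase this distance. We have

$$\cosh\varrho_D(z,\zeta)=1+\frac{2|z-\zeta|^2}{(1-|z|^2)(1-|\zeta|^2)}.\tag{2.1}$$

The function $s=\log\frac{1+\zeta}{1-\zeta}$ maps $D$ onto the strip $\Sigma:=\{|\operatorname{Im}s|<\pi/2\}$, where the line element is $|ds|/\cos(\operatorname{Im}s)$.

For $U\in\mathfrak M$, let $\Omega$ be the complement of $U$ in the extended plane. By the proof of [13, Theorem 8], there is a conformal map

$$\psi:D\to\Omega\ \text{ (onto)},\qquad\psi(0)=\infty,\qquad\psi(\kappa)=1,\qquad\kappa=\kappa(U).$$

We set $\ell:=\varrho_\Omega(\infty,1)=\log\frac{1+\kappa}{1-\kappa}$, and **we assume throughout that $N\ge2$**. Since $\ell=\log\coth(1/(2N))$,

$$1<\log 2N\le\ell\le3\log N.\tag{2.2}$$

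For $\kappa\le t<1$, put $\ell':=\log\frac{1+t}{1-t}$ and $N':=1/\log(1/t)$. As $d\log N'/d\ell'=N'\sinh(1/N')$ lies between $1$ and $2$, we have

$$\ell'-\ell\le\log(N'/N)\le2(\ell'-\ell).\tag{2.3}$$

We shall use four classical results.

**(A)** (Koebe; cf. [5, Chap. 2].) If $h$ is holomorphic and univalent in $D$ with $h(0)=0$, then $|h(\zeta)/h'(0)|$ lies between $|\zeta|/(1+|\zeta|)^2$ and $|\zeta|/(1-|\zeta|)^2$, and $h(D)\supset D(0,|h'(0)|/4)$. Consequently, if $f$ maps $G$ conformally onto $V\subsetneq\mathbb C$, then

$$|f(\zeta)-f(z)|\le e^{2\varrho_G(z,\zeta)}\operatorname{dist}(f(z),\partial V).\tag{2.4}$$

**(B)** (Littlewood; cf. [5, Chaps. 2 and 6].) If $h$ is as in (A), and $\omega:D\to D$ is holomorphic with $\omega(0)=0$, then the $j$-th Taylor coefficient of $h\circ\omega$ has modulus at most $ej|h'(0)|$.

**(C)** (MacGregor [10].) If $h$ is holomorphic in $D$, then $\pi|h'(0)|^2$ is at most the area of the set $h(D)$, counted without multiplicity.

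Let $m_v(\zeta):=(\zeta-v)/(1-\bar v\zeta)$. On composing with such automorphisms, (C) shows that a holomorphic map $\omega:D\to D$ which omits an open set $E\subset D$ satisfies

$$\frac{(1-|\zeta|^2)|\omega'(\zeta)|}{1-|v|^2}\le\Big(1-\frac{\operatorname{area}m_v(E)}{\pi}\Big)^{1/2},\qquad v=\omega(\zeta).\tag{2.5}$$

**(D)** (Cf. [14, Chap. 5], [2, Chap. 3].) If $U$ is a closed Jordan region bounded by a quasicircle, then $\Psi(w):=\psi(1/w)$ extends from $|w|>1$ to a quasiconformal homeomorphism of $\mathbb C$. Its inverse is quasisymmetric: for each $L$ there is an $L'$, depending only on $L$ and the similarity class of $U$, such that

$$|y^*-v|\le L|y-v|\quad\text{implies}\quad|\Psi^{-1}(y^*)-\Psi^{-1}(v)|\le L'|\Psi^{-1}(y)-\Psi^{-1}(v)|.$$

## §3. Stationary Methods and Rational Functions

**Definition 1.** A *$k$-vector method* for (1.1) is a recurrence

$$x_m=\sum_{j=1}^k\gamma_jv_m^{(j)},\qquad v_{m+1}^{(i)}=\sum_{j=1}^k\alpha_{ij}v_m^{(j)}+\beta_i(Tx_m+g),\qquad1\le i\le k,\tag{3.1}$$

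with fixed $\alpha\in\mathbb C^{k\times k}$ and $\beta,\gamma\in\mathbb C^k$, for which there is a $w\in\mathbb C^k$ satisfying $\gamma^{\mathsf T}w=1$ and $\alpha w+\beta=w$.

The last condition says that the vectors $v^{(i)}=w_ix$ form a fixed point which returns the solution $x$. The eigenvalues of the iteration matrix of (3.1) are those of the matrices $\alpha+z\beta\gamma^{\mathsf T}$, $z\in\sigma(T)$. Accordingly, the *convergence factor* of the method on $U$ is the largest spectral radius of these matrices for $z\in U$. The method *converges on $U$* if this factor is less than $1$.

Let $\kappa_k(U)$ be the infimum of the convergence factors of all $k$-vector methods. We set $N_k(U):=1/\log(1/\kappa_k(U))$ if $\kappa_k(U)<1$, and $N_k(U):=\infty$ otherwise.

The recurrence (1.4) is a $k$-vector method, since it can be written as

$$x_m=v^{(1)}_m,\qquad v^{(i)}_{m+1}=v_m^{(i+1)}+\mu_ix_m+\nu_i(Tx_m+g),\qquad v^{(k+1)}_m:=0.\tag{3.2}$$

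Here $w_i=\sum_{j\ge i}(\mu_j+\nu_j)$. The method (1.2) is the case $\nu_1=\mu_0$, $\nu_2=\dots=\nu_k=0$.

**Definition 2.** A pair $(R,t)$, with $R$ rational and $0<t<1$, is *admissible* for $U$ if

$$R(0)=\infty,\qquad R(t)=1,\qquad R(\bar D)\subset\Omega.$$

The function $p(\phi)=1/R(t\phi)$ corresponds to the Euler function of [13], except that univalence is not required.

**Lemma 1.** *Let $0<t<1$. There is a $k$-vector method with convergence factor less than $t$ on $U$ iff there is an admissible pair $(R,t)$ with $\deg R\le k$. The method can then be taken in the form (3.2), with real coefficients if $R$ has real coefficients. If the given method is of the form (1.2), then $R$ can be taken so that $\zeta R(\zeta)$ is a polynomial of degree at most $k$.*

*Proof.* Since $\beta\gamma^{\mathsf T}$ has rank at most one,

$$\det\big(I-\phi(\alpha+z\beta\gamma^{\mathsf T})\big)=Q(\phi)-zP(\phi),$$

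where $P,Q$ are polynomials of degree at most $k$ with $P(0)=0$ and $Q(0)=1$. From $(\alpha+\beta\gamma^{\mathsf T})w=w$ we get $P(1)=Q(1)$. For (3.2) the matrix is a companion matrix, and

$$Q(\phi)=1-\sum_{j=1}^k\mu_j\phi^j,\qquad P(\phi)=\sum_{j=1}^k\nu_j\phi^j.\tag{3.3}$$

The convergence factor is less than $t$ iff

$$Q(\phi)-zP(\phi)\ne0\qquad\text{for }|\phi|\le1/t,\ z\in U.\tag{3.4}$$

If (3.4) holds, then $P$ and $Q$ have no common zero in $|\phi|\le1/t$, and $R(t\phi):=Q(\phi)/P(\phi)$ defines an admissible pair. For (1.2), we have $P(\phi)=\mu_0\phi$.

Conversely, given an admissible pair, write $R(t\phi)=Q(\phi)/P(\phi)$ in lowest terms with $Q(0)=1$. Then $P(0)=0$ and $P(1)=Q(1)$. Hence (3.3) defines a method (3.2), and (3.4) holds. $\square$

For an admissible pair, the function

$$\omega:=\psi^{-1}\circ R\tag{3.5}$$

maps $D$ into $D$, with $\omega(0)=0$ and $\omega(t)=\kappa$. Schwarz's Lemma gives $t\ge\kappa$, so that $N_k(U)\ge N$. The same function shows that the asymptotic rate sets in after a delay which does not depend on the shape of $U$.

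**Lemma 2.** *Let $(R,t)$ be admissible, and start the associated method (3.2) with $v_0^{(i)}=0$ for all $i$. Then $x-x_m=e_m(T)x$, where the polynomial $e_m$ satisfies*

$$\max_{z\in U}|e_m(z)|\le12(m+1)N'^2e^{-m/N'},\qquad N'=1/\log(1/t).$$

*Proof.* The formal series $X(\phi)=\sum x_m\phi^m$ satisfies $QX=P\,(TX+g/(1-\phi))$, and $g=(I-T)x$. Define polynomials $u_j$ by

$$\frac{1-z}{R(\zeta)-z}=\sum_{j\ge1}u_j(z)\zeta^j.\tag{3.6}$$

Then $x_m=\sum_{j\le m}t^ju_j(T)x$. For $z\in U$, the series (3.6) converges in $D$ and has the value $1$ at $\zeta=t$. Thus $e_m(z)=\sum_{j>m}u_j(z)t^j$.

The left side of (3.6) is $h\circ\omega$, where $h:=(1-z)/(\psi-z)$ is univalent, $h(0)=0$ and $h(\kappa)=1$. By (A), $|h'(0)|\le(1+\kappa)^2/\kappa<4.3$. By (B), $|u_j(z)|\le12j$. Finally,

$$\sum_{j>m}jt^j\le\frac{(m+1)t^{m+1}}{(1-t)^2}\le(m+1)N'^2t^m.\qquad\square$$

## §4. Nearly Optimal Methods for a Given Set

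By Lemma 1, we must replace $\psi$ by a rational function whose values still avoid $U$. It is not enough to make the error uniformly small, because the permissible error varies over many orders of magnitude along the unit circle. We shall instead make it small relative to the distance from the boundary.

The construction has two parts. First, we give up a fraction of order $\varepsilon$ of the distance $\ell$, in order to obtain a map which is univalent in a lens around $\bar D$. Then we approximate the Cauchy integral of this map by poles spaced according to the width of the lens. Localizing a Cauchy integral in this way is in the spirit of Vitushkin [15], and the clustering of poles goes back to Newman [12]. The final division by the approximant of the constant $1$ is the device used in barycentric formulas (cf. [3]).

**Theorem 3.** *Let $U\in\mathfrak M$ with $N\ge2$, and let $0<\varepsilon\le1/2$. There is an admissible pair $(R,t)$ with*

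$$\deg R\le C\ell/\varepsilon,\qquad\ell'\le(1+6\varepsilon)\ell.$$

*If $U$ is symmetric with respect to the real axis, $R$ can be taken with real coefficients.*

*Proof.* **Step 1: the lens.** Set

$$a:=\tanh\frac{(1+\varepsilon)\ell}{4},\qquad\lambda:=1+\varepsilon(1-a),\qquad r:=\lambda a.$$

By (2.2), $a\ge1/3$, so that $\lambda\le4/3$. Also $1-r=(1-a)(1-\varepsilon a)>0$ and $1+r\le(1+\varepsilon)(1+a)$. Hence

$$\varrho_D(-r,r)=2\log\frac{1+r}{1-r}\le(1+\varepsilon)\ell+2\log\frac{1+\varepsilon}{1-\varepsilon}\le(1+6\varepsilon)\ell.\tag{4.1}$$

Consider the lens

$$G:=\Big\{\zeta:\Big|\arg\frac{\lambda+\zeta}{\lambda-\zeta}\Big|<(1+\varepsilon)\frac\pi2\Big\}=\Big\{\zeta:|\zeta|^2-\lambda^2<\sin\frac{\varepsilon\pi}2\cdot|\lambda^2-\zeta^2|\Big\}.$$

The function $(1+\varepsilon)^{-1}\log\frac{\lambda+\zeta}{\lambda-\zeta}$ maps $G$ onto $\Sigma$ and takes $\pm r$ to $\pm\ell/2$. Thus $\varrho_G(-r,r)=\ell$, and there is a unique conformal map $\chi$ of $G$ onto $\Omega$ with $\chi(-r)=\infty$ and $\chi(r)=1$. Fix $z_0\in U$, and put

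$$f:=1/(\chi-z_0),\qquad V:=f(G).$$

Then $f$ is holomorphic and univalent in $G$, and $V\ne\mathbb C$.

We need a lower bound for the width of $G$ outside $D$. Put

$$\delta(\zeta):=\varepsilon|\zeta^2-r^2|/50.$$

We have $\sin(\varepsilon\pi/2)\ge\varepsilon$, and

$$\lambda^2-1\ge2\varepsilon(1-a)\ge\tfrac12\varepsilon(\lambda^2-r^2).$$

By the triangle inequality, $G$ therefore contains every $\zeta$ with $|\zeta|^2-1<25\,\delta(\zeta)$.

The function $\delta$ has Lipschitz constant at most $1/25$ on $|\zeta|\le2$, and $0<\delta\le1/50$ on the unit circle. If $|z|=1$ and $|\zeta-z|\le4\delta(z)$, it follows that $|\zeta|^2-1\le9\delta(z)$, whereas $25\delta(\zeta)\ge21\delta(z)$. Hence

$$D\subset G,\qquad D(z,4\delta(z))\subset G\quad\text{for }|z|=1.\tag{4.2}$$

**Step 2: the contour.** Let $\Gamma$ be the curve

$$\zeta=(1+\delta(\xi))\,\xi,\qquad|\xi|=1.$$

It lies in $G$, together with its interior, and $|d\zeta|\le2|d\xi|$. In what follows, $\zeta\in\Gamma$ and $\xi$ are always related in this way.

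For $|z|=1$, we have $|\zeta-z|^2=\delta(\xi)^2+(1+\delta(\xi))|\xi-z|^2$. Together with the Lipschitz bound for $\delta$, this gives

$$|\zeta-z|\ge\max\{\delta(\xi),\ |\xi-z|,\ \delta(z)/2\}.\tag{4.3}$$

Define

$$q=q(\zeta,z):=\frac{|\zeta-z|^2}{\delta(\xi)\delta(z)}\ge\frac12.$$

From (4.3),

$$\int_\Gamma\frac{|d\zeta|}{q\,|\zeta-z|}\le2\int_{|\xi|=1}\frac{\delta(z)\,|d\xi|}{\max\{|\xi-z|,\delta(z)/2\}^2}\le C.\tag{4.4}$$

Next, let $z':=(1-\delta(z))z$ and $\xi':=(1-\delta(\xi))\xi$. By (4.2), both $\varrho_G(z,z')$ and $\varrho_G(\zeta,\xi')$ are at most $C$. By (4.3), $|z'-\xi'|\le5|\zeta-z|$, so that (2.1) gives $\cosh\varrho_D(z',\xi')\le1+50q$. Hence $e^{\varrho_G(z,\zeta)}\le Cq$, and (2.4) yields

$$|f(\zeta)-f(z)|\le Cq^2\operatorname{dist}(f(z),\partial V).\tag{4.5}$$

**Step 3: the rational kernel.** Let $0<\tau\le1/8$ be an absolute constant, to be fixed in Step 4. By (4.1),

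$$\int_{|\xi|=1}\frac{|d\xi|}{\delta(\xi)}\le\frac C\varepsilon\Big(1+\log\frac1{1-r}\Big)\le\frac{C\ell}\varepsilon.$$

We can thus divide the unit circle into $n\le C\ell/(\tau\varepsilon)$ arcs $I_j$, over each of which the integral of $1/\delta$ is at most $\tau$. On $I_j$, the function $\delta$ varies at most by the factor $e^{\tau/25}<2$. Hence $I_j$ has length at most $2\tau\delta(\xi)$ for each $\xi\in I_j$.

Let $\Gamma_j$ be the corresponding arc of $\Gamma$, and choose $\zeta_j\in\Gamma_j$. For $\zeta\in\Gamma_j$, define

$$K(\zeta,z):=\frac{(\zeta-\zeta_j)^2}{(z-\zeta_j)^2}\cdot\frac{z^2-r^2}{\zeta^2-r^2}.$$

For $|z|=1$, we have

$$|\zeta-\zeta_j|\le4\tau\delta(\xi),\qquad|z-\zeta_j|\ge\tfrac12|\zeta-z|,\qquad\Big|\frac{z^2-r^2}{\zeta^2-r^2}\Big|=\frac{\delta(z)}{\delta(\zeta)}\le\frac{2\delta(z)}{\delta(\xi)},$$

and consequently

$$|K(\zeta,z)|\le128\,\tau^2/q.\tag{4.6}$$

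For $F$ holomorphic in $G$, set

$$S_F(z):=\frac1{2\pi i}\int_\Gamma F(\zeta)\,\frac{1-K(\zeta,z)^3}{\zeta-z}\,d\zeta.\tag{4.7}$$

Fix $\zeta\in\Gamma_j\setminus\{\zeta_j\}$. Since $K(\zeta,\zeta)=1$, the fraction in (4.7) is a rational function of $z$ whose only pole is at $\zeta_j$. This pole has order at most $6$, and the function vanishes at infinity. Therefore

$$S_F(z)=\Pi_F(z)\Big/\prod_{j=1}^n(z-\zeta_j)^6$$

with a polynomial $\Pi_F$ of degree less than $6n$. Cauchy's formula gives

$$S_F(z)=F(z)-\frac1{2\pi i}\int_\Gamma F(\zeta)\frac{K(\zeta,z)^3}{\zeta-z}\,d\zeta,\qquad|z|\le1.\tag{4.8}$$

In particular, $S_F(\pm r)=F(\pm r)$.

**Step 4: the quotient.** Apply (4.8) to $F=1$ and to $F=f$. For $|z|=1$, it follows from (4.4), (4.6) and $q\ge1/2$ that

$$|S_1(z)-1|\le C\tau^6.$$

Using also (4.5), we obtain

$$|S_f(z)-f(z)S_1(z)|=\frac1{2\pi}\Big|\int_\Gamma\big(f(\zeta)-f(z)\big)\frac{K(\zeta,z)^3}{\zeta-z}\,d\zeta\Big|\le C\tau^6\operatorname{dist}(f(z),\partial V).$$

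These two constants $C$ do not depend on $\tau$. Fix $\tau$ so that $C\tau^6\le1/4$ for both.

By the maximum principle, $S_1$ has no zero in $\bar D$. Hence $f^*:=S_f/S_1=\Pi_f/\Pi_1$ is holomorphic in $\bar D$, has degree less than $6n$, and agrees with $f$ at $\pm r$. Moreover,

$$|f^*(z)-f(z)|\le\tfrac13\operatorname{dist}(f(z),\partial V),\qquad|z|=1.$$

For any $v\in\mathbb C\setminus V$, we thus have $|f^*-f|<|f-v|$ on the unit circle. Since $f-v$ has no zeros, Rouché's Theorem shows that $f^*-v$ has none in $\bar D$. Hence $f^*(\bar D)\subset V$.

It follows that $z_0+1/f^*$ maps $\bar D$ into $\Omega$, taking $-r$ to $\infty$ and $r$ to $1$. The pair

$$R:=z_0+\frac1{f^*\circ m_r},\qquad t:=\frac{2r}{1+r^2}$$

is admissible, since $m_r(0)=-r$ and $m_r(t)=r$. Also, $\ell'=\varrho_D(-r,r)$ satisfies (4.1).

If $U$ is symmetric, then it meets the real axis, being connected. We take $z_0$ real, and choose the $I_j$ and $\zeta_j$ symmetrically. By its uniqueness, $\chi$ commutes with complex conjugation, and hence so does $R$. $\square$

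We can now establish (1.5).

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $U\in\mathfrak M$, $N=N(U)\ge2$ and $k\ge C\log N$. Then*

$$N\le N_k(U)\le N^*:=N\exp(C\log^2N/k).$$

*The upper bound is achieved by a method (3.2), which is real if $U$ is symmetric with respect to the real axis. If $T$ is normal with $\sigma(T)\subset U$, and this method is started with zero vectors, then in the Euclidean norm*

$$\|x-x_m\|\le12(m+1)(N^*)^2e^{-m/N^*}\|x\|,\qquad m\ge0.\tag{4.9}$$

*Proof.* Let $C_0$ be the constant of Theorem 3, and take $\varepsilon:=C_0\ell/k$. By (2.2), $\varepsilon\le1/2$ if $k\ge6C_0\log N$. We obtain an admissible pair with $\deg R\le k$ and $\ell'-\ell\le6C_0\ell^2/k$. By (2.2) and (2.3), $\log(N'/N)\le108\,C_0\log^2N/k$. Lemmas 1 and 2 give the assertions. $\square$

*Remark.* The contour and the kernel in (4.7) depend only on $N$ and $k$. If $0\in U$ and we take $z_0=0$, then $f$ is the optimal Euler function of [13], after a change of variable which also depends only on $N$ and $k$. Thus a single linear operator takes the optimal Euler functions of all these sets to nearly optimal rational ones, with a common denominator.

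*Remark.* With $k$ of order $\log^2N$, (4.9) gives relative error $\theta$ after $O(N\log(N/\theta))$ steps. By Lemma 2, the same holds for the residual. On the other hand, consider any algorithm, even a randomized one, which sees $T$ only through products $Tv$. By Chen et al. [4, Theorem 1.7] and the Bernstein–Walsh inequality, it needs order $N\log(1/\theta)$ products to reach this residual for all normal $T$ with $\sigma(T)\subset U$. For $\theta\le1/N$, the two counts agree up to a constant factor.

## §5. Lower Bounds for Sets with Rough Boundary

The image of the disk under a rational function of degree $k$ can reach deeply into only $O(k)$ indentations of $U$. Each indentation which it misses makes the inequality in the Schwarz–Pick Lemma strict by a definite amount. To make this precise, we introduce

**Definition 3.** A *bay* of $U$ is a bounded open set $B$, disjoint from $U$, for which there is an open half-plane $H\supset B$ with $\partial B\subset U\cup\partial H$. The set $U$ is *rough*, with constant $\eta\in(0,1]$, if every disk $D(z,r)$ with $z\in\partial U$ and $0<r\le\operatorname{diam}U$ contains a bay which in turn contains a disk $D(v,\eta r)$. We call $D(v,\eta r/2)$ the *core* of such a bay.

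**Lemma 5.** *Let $U\in\mathfrak M$ be rough with constant $\eta$, and let $(R,t)$ be admissible with $\deg R\le k$. In any family of pairwise disjoint bays as in Definition 3, at most $56k/\eta$ have a core which meets $R(\bar D)$.*

*Proof.* Let $|u|=1$. On the unit circle, $\operatorname{Re}(\bar uR)$ agrees with the rational function

$$R_u(\zeta):=\tfrac12\Big(\bar uR(\zeta)+u\,\overline{R(1/\bar\zeta)}\Big),$$

of degree at most $2k$. Since $R$ is not constant, $R_u$ is constant for at most two values of $u$. For all other $u$, it has fewer than $4k$ critical points. Choose $\lceil13/\eta\rceil\le14/\eta$ equally spaced numbers $u$, avoiding the exceptional values. Every number of modulus one is then at distance less than $\eta/4$ from one of them.

Let $B\subset D(z,r)$ be a bay whose core contains a point $y_0\in R(\bar D)$. Take a chosen $u$ at distance less than $\eta/4$ from the inner unit normal of $H$. For $y\in\partial B\cap\partial H$, we have

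$$\operatorname{Re}\bar u(y_0-y)>\frac{\eta r}2-2r\cdot\frac\eta4=0.$$

Also, $R(\bar D)$ does not meet $U$. Hence the maximum of $\operatorname{Re}(\bar uy)$ over the compact set $R(\bar D)\cap\bar B$ is attained at a point $R(\zeta)$ of the open set $B$.

Thus $\operatorname{Re}(\bar uR)$ has a local maximum at $\zeta$, relative to $\bar D$. As $R$ is an open map, $|\zeta|=1$, and so $\zeta$ is a critical point of $R_u$. Disjoint bays give distinct points $\zeta$, and the bound follows. $\square$

**Theorem 6.** *Let $U\in\mathfrak M$ be a rough closed Jordan region bounded by a quasicircle, with $N=N(U)\ge2$. Then, for all $k\ge1$,*

$$N_k(U)\ge N\exp\Big(c\,\min\Big\{\log N,\ \frac{\log^2N}k\Big\}\Big),$$

*where $c>0$ depends only on the similarity class of $U$.*

*Proof.* In this proof, constants may depend on the similarity class. We first show:

$(*)$ *If $|\xi|=1$ and $0<\tau\le1/2$, then $\psi(D\cap D(\xi,\tau))$ contains a bay as in Definition 3 whose core has a preimage, under $\psi$, of area at least $c\tau^2$.*

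With $\Psi$ as in (D), put

$$z:=\Psi(\bar\xi),\qquad r:=\min_{|w-\bar\xi|=\tau}|\Psi(w)-z|.$$

The circle $|w-\bar\xi|=\tau$ meets the unit circle, so $r\le\operatorname{diam}U$. Further, $D(z,r)\subset\Psi(D(\bar\xi,\tau))$, and the preimage under $\Psi$ of the closure of $D(z,r)$ has diameter at least $\tau$.

Take a bay in $D(z,r)$, with core $D(v,\eta r/2)$. There is a point $y^*$ with $|y^*-v|\le2r$ and $|\Psi^{-1}(y^*)-\Psi^{-1}(v)|\ge\tau/2$. Apply (D) with $L=4/\eta$ and with $y$ on the boundary of the core. It shows that the preimage of the core under $\Psi$ contains a disk of radius $c\tau$. The map $w\mapsto1/w$ takes $\{w\in D(\bar\xi,\tau):|w|>1\}$ into $D\cap D(\xi,\tau)$, and changes areas by a bounded factor. This proves $(*)$.

Now let $(R,t)$ be admissible with $\deg R\le k$. Set

$$n_0:=\lfloor\ell\rfloor\ge1,\qquad J:=\lceil112k/(\eta n_0)\rceil.$$

For $n=0,\dots,n_0-1$, divide the arc $\{e^{i\vartheta}:e^{-n-1}\le\vartheta\le e^{-n}\}$ into $J$ equal parts. About the midpoint of each part, take the disk of radius $e^{-n}/(10J)$. These $n_0J$ disks are pairwise disjoint, so $(*)$ supplies $n_0J$ disjoint bays.

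Let $J_n\le J$ be the number of bays belonging to the $n$-th arc whose cores miss $R(\bar D)$. By Lemma 5,

$$\sum_nJ_n\ge n_0J-56k/\eta\ge n_0J/2.\tag{5.1}$$

Let $E_n\subset D$ be the union of the preimages of these $J_n$ cores. The function $\omega$ of (3.5) omits $E_n$. Moreover, $E_n\subset D(1,2e^{-n})$, and its area is at least $cJ_ne^{-2n}/J^2$.

Write $v=\omega(\zeta)=\tanh(s/2)$ with $s\in\Sigma$. We claim that

$$\frac{2|d\zeta|}{1-|\zeta|^2}\ge\Big(1+\frac{cJ_n}{J^2}\Big)|ds|\qquad\text{whenever }n\le\operatorname{Re}s\le n+1.\tag{5.2}$$

By the Schwarz–Pick Lemma, the left side is always at least $|ds|/\cos(\operatorname{Im}s)$. Since $1/\cos1>3/2$, this proves (5.2) when $|\operatorname{Im}s|\ge1$.

If $|\operatorname{Im}s|<1$, then

$$|1-v|=\frac2{|e^s+1|}\le2e^{-n},\qquad1-|v|^2=\frac{4\operatorname{Re}e^s}{|e^s+1|^2}\ge ce^{-n}.$$

For $y\in E_n$, it follows that $|1-\bar vy|\le4e^{-n}$, and hence

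$$|m_v'(y)|=\frac{1-|v|^2}{|1-\bar vy|^2}\ge ce^n.$$

Thus $m_v(E_n)$ has area at least $cJ_n/J^2$, and (5.2) follows from (2.5).

As $\zeta$ runs from $0$ to $t$ along the real axis, $s$ runs along a path from $0$ to $\ell$. Integrating (5.2), with the lower bound $|ds|$ on the rest of the path, and using (5.1), we obtain

$$\ell'\ge\ell+\frac c{J^2}\sum_nJ_n\ge\ell+\frac{cn_0}{2J}.$$

By the choice of $J$, we have $n_0/J\ge c\min\{n_0,n_0^2/k\}$. Also $n_0\ge\frac12\log N$. The theorem now follows from (2.3) and Lemma 1. $\square$

## §6. Examples

**Example 1.** Let $U$ be a closed von Koch snowflake not containing $1$. It is the closure of an increasing union of polygons, each obtained from the preceding one by erecting an equilateral triangle on the middle third of every edge. Its boundary is a quasicircle (cf. [14]).

To see that $U$ is rough, erect on each edge of one of these polygons the outward isosceles triangle with base angles $\pi/6$. These triangles cover $\partial U$ and have disjoint interiors. The parts of $U$ in their interiors are all similar, at every stage of the construction. The four triangles of the next stage and the added equilateral triangle occupy only $7/9$ of the area of such a triangle, so $U$ does not fill it.

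The base and the altitude of each triangle belong to $U$. Hence, if we remove $U$ from the interior of either half of the triangle, we obtain a bay. It contains a disk whose radius is a fixed fraction of the base. Every disk $D(z,r)$ in Definition 3 contains one of the triangles with base comparable to $r$, so $U$ is rough.

By translating $U$, we can give $N(U)$ any positive value. Theorems 4 and 6 therefore yield

**Corollary 7.** *There are absolute constants $c,C>0$ such that the following holds for $N\ge2$ and $1<S<N^c$.*

(a) *If $k\ge C\log^2N/\log S$, then $N_k(U)\le SN$ for every $U\in\mathfrak M$ with $N(U)=N$.*

(b) *If $k<c\log^2N/\log S$, then $N_k(U)>SN$ for every snowflake $U$ with $N(U)=N$.*

**Example 2.** Given $N\ge2$, let $\ell:=\log\coth(1/(2N))$. The function $e^{(1+i)s}$ has period $\pi(1+i)$, so it is univalent in $\Sigma$. It maps $\Sigma$ onto the complement of a logarithmic spiral joining $0$ to $\infty$. Hence

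$$s\mapsto\frac{e^{(1+i)\ell}-1}{e^{(1+i)s}-1}\tag{6.1}$$

maps $\Sigma$ conformally onto the complement of a bounded spiral arc $U_N$, which has an endpoint at $0$. It takes $0$ to $\infty$ and $\ell$ to $1$. Thus $U_N\in\mathfrak M$ and $N(U_N)=N$.

**Theorem 8.** *Let $N\ge2$. If a $k$-vector method converges on $U_N$, then $k>(\log2N)/(2\pi)$. If a method of the form (1.2) converges on $U_N$, then $k\ge cN$, with an absolute constant $c>0$.*

*Proof.* Let $(R,t)$ be an admissible pair given by Lemma 1. By (6.1),

$$W(\zeta):=1+\frac{e^{(1+i)\ell}-1}{R(\zeta)}=e^{(1+i)s(\zeta)},$$

where $s:D\to\Sigma$ is holomorphic, $s(0)=0$ and $s(t)=\ell$. We have

$$\arg W=\operatorname{Re}s+\operatorname{Im}s,\qquad\log|W|=\operatorname{Re}s-\operatorname{Im}s.\tag{6.2}$$

Along $[0,t]$, the argument of $W$ thus increases by $\ell$. Now $W$ is rational of degree at most $k$, and each of its at most $2k$ finite zeros and poles contributes less than $\pi$ to this increase. Hence $\ell<2\pi k$, which with (2.2) proves the first assertion.

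Suppose next that $\zeta R(\zeta)$ is a polynomial of degree at most $k$. As $0\in U_N$ and $R(0)=\infty$, its zeros $a_j$ satisfy $|a_j|>1$. Set $\zeta_1:=1-1/(2k)$. By the Schwarz–Pick Lemma,

$$|s'(\zeta)|\le\frac2{1-|\zeta|^2},\qquad\text{so that}\qquad|s(\zeta)|\le\log4k\quad\text{for }0\le\zeta\le\zeta_1.\tag{6.3}$$

If $t\le\zeta_1$, then $\ell\le\log4k$, and we are done.

Otherwise, note that $|W(t)|=e^\ell\ge4$. Let $\zeta_0$ be the smallest point of $[\zeta_1,t]$ such that $|W|\ge2$ on $[\zeta_0,t]$. Either $\zeta_0=\zeta_1$ or $|W(\zeta_0)|=2$. In both cases, (6.2) and (6.3) give

$$\arg W(\zeta_0)\le\log4k+\pi.\tag{6.4}$$

We show that $\arg W$ changes by at most $C$ on $[\zeta_0,t]$. Put $\Delta:=1-\zeta_0\le1/(2k)$, and

$$F(\zeta):=\sum_j\frac1{\zeta-a_j}=\frac1\zeta-(1+i)s'(\zeta)\frac{W(\zeta)}{W(\zeta)-1}.$$

By (6.3), $|F(\zeta_0)|\le C/\Delta$. Therefore

$$\sum_j\frac{\Delta}{|\zeta_0-a_j|^2}\le\sum_j\frac{|a_j|^2-\zeta_0^2}{|\zeta_0-a_j|^2}=\sum_j\Big(1-2\operatorname{Re}\frac{\zeta_0}{\zeta_0-a_j}\Big)\le k+2|F(\zeta_0)|\le\frac C\Delta.\tag{6.5}$$

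By (6.5), at most $C$ zeros lie within $2\Delta$ of $\zeta_0$. Each of them contributes less than $\pi$ to the change of $\arg R$, and at most $1/\Delta$ to $|F(\zeta_0)|$.

Let $F_1$ be the part of $F$ coming from the other zeros. Then $|F_1(\zeta_0)|\le C/\Delta$, and (6.5) gives $|F_1'|\le C/\Delta^2$ on $[\zeta_0,1]$. The integral of $|F_1|$ over this interval is thus at most $C$.

Hence $\arg R$, and with it $\arg(W-1)$, changes by at most $C$ on $[\zeta_0,t]$. Since $|W|\ge2$ there, the same holds for $\arg W$. With (6.4), we obtain $\log2N\le\ell\le\log k+C$. $\square$

On the same set $U_N$, Theorem 4 gives a convergent method (1.4) with $O(\log N)$ vectors, and one having half the optimal rate with $O(\log^2N)$ vectors.
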